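\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pparagraph}{\noindent\textbf}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{Continuation for Best Subset Selection:\\
The Sharp Price of the Grid and the Limits of Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazimeh and Mazumder compute $L_0$-regularized least squares estimators by
cyclic coordinate descent and local combinatorial search, warm started along an
adaptive grid with reduction factor $\alpha\in(0,1)$. We determine how far the
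results can be from optimal. Let the design have unit columns and full column
rank, and let $\kappa$ be the reciprocal of the smallest eigenvalue of its Gram
matrix. We prove that every solution on the path is within a factor
$(1+\alpha^{-1/2})^2\kappa$ of the global optimum. Our main result is a matching
example: for every fixed $\alpha$, this factor is attained up to $1-o(1)$ as
$\kappa\to\infty$, on noiseless data, when coordinate descent is run to
convergence without screening, in the natural or the greedy cyclic order. Local
search does not reduce the constant. The example withstands full swaps of any
prescribed order, and partial swaps of every order, including $p$. In
particular, the top of the partial swap hierarchy need not consist of global
minimizers. The loss is due to continuation: started from a convex program, the
same coordinate descent algorithm has ratio at most $\kappa$.
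\end{abstract}

\section{Introduction}
Best subset selection asks for a linear model that fits well and uses few
features. Given $y\in\mathbb R^n$ and a matrix $X\in\mathbb R^{n\times p}$ with
columns of unit length, we study its penalized form
\begin{equation}\label{eq:main}
\min_{\beta\in\mathbb R^p}\ F_\lambda(\beta)=f(\beta)+\lambda\|\beta\|_0,
\qquad
f(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2 .
\end{equation}
The case $\lambda_1=\lambda_2=0$ is called the $(L_0)$ problem. Exact solution
is NP-hard \cite{Nat}. Hazimeh and Mazumder \cite{HM} proposed a fast approach,
distributed as \texttt{L0Learn} \cite{HMN}, with three components:
\textbf{(i)} cyclic coordinate descent (CD), \textbf{(ii)} a hierarchy of swap
neighborhoods, and \textbf{(iii)} continuation in $\lambda$. In (iii), the next
value of $\lambda$ is $\alpha$ times the value at which a new feature would
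enter the current model. The theory in \cite{HM} shows that the algorithms
converge to local minima. It does not compare these minima with the global one.

We give this comparison, with the sharp leading constant for every $\alpha$.
The conditioning enters through
\begin{equation}\label{eq:kappa}
\sigma=\lambda_{\min}(X^TX)+2\lambda_2,\qquad \nu=1+2\lambda_2,\qquad
\kappa=\nu/\sigma .
\end{equation}
This is finite if $X$ has full column rank or $\lambda_2>0$. It does not involve
the largest eigenvalue of $X^TX$.

\pparagraph{Current Landscape and Related Work:}
The closest results fall into two groups.
\begin{itemize}[leftmargin=*]
\item \textbf{Pathwise Algorithms}: Convergence of $L_0$ coordinate descent is
studied in \cite{HM,DHM}, and other $L_0$ path algorithms appear in
\cite{SIDB,ECS}. For continuous penalties such as MCP, \cite{ZLZ} controls the
model size of pathwise CD by a bound that is quadratic in a restricted condition
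number. We know of no earlier approximation ratio for the path of \cite{HM}.
\item \textbf{Sparsity and Conditioning}: For the cardinality-constrained
problem, the analyses in \cite{Nat,SSZ,TZ} inflate the target sparsity by a
condition number times a logarithm, or by a squared condition number. Axiotis
and Sviridenko \cite{AS} obtain a linear factor with a specially regularized
algorithm. They also observe that an example from \cite{FKT} forces a linear
factor for several greedy and swap methods. Lin, Mirrokni and Woodruff
\cite{LMW} rule out a smaller exponent of the restricted condition number in
polynomial time, under a small-set expansion hypothesis. These lower bounds
concern the order of growth. They do not give a leading constant or the effect of
the grid.
\end{itemize}

\pparagraph{Contributions:}
Write $c_\alpha=(1+\alpha^{-1/2})^2$. Our results are the following.
\begin{enumerate}[leftmargin=*]
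\item If $\kappa<\infty$, every solution on the path is a
$c_\alpha\kappa$-approximation to Problem~\eqref{eq:main}
(Theorem~\ref{thm:upper}).
\item For fixed $\alpha$ and large $\kappa$, we construct noiseless $(L_0)$
instances on which cyclic CD, run to convergence without screening, selects
$(1-o(1))c_\alpha\kappa$ times as many features as the true model
(Theorem~\ref{thm:lower}). Hence the worst-case constant decreases to $4$ as the
grid is refined, and grows like $1/\alpha$ as it is coarsened.
\item For any prescribed $k$, the instances can be chosen so that full swaps of
order $k$ and partial swaps of every order lead to the same solution.
\item A convex initialization reduces the ratio to at most $\kappa$
(Theorem~\ref{thm:convex}). In the worst case, changing the starting point
therefore gains a factor that these swaps cannot.
\end{enumerate}

\subsection{Notation}
We write $a=\sqrt\alpha$ and $u_+=\max\{u,0\}$. The residual is $r=y-X\beta$.
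The \emph{correlation} of coordinate $j$ is $\langle r,X_j\rangle$, and its
\emph{score} is $\langle r,X_j\rangle+\beta_j$, which does not depend on
$\beta_j$. In the $(L_0)$ problem we call $\tau=\sqrt{2\lambda}$ the
\emph{threshold}. All proofs are in the appendix.

\section{Guarantees Along the Regularization Path}

\subsection{Algorithms and Classes of Minima}
We use three classes of minima from \cite{HM}. Let $\beta$ have support $S$.
\begin{itemize}[leftmargin=*]
\item \textbf{CW Minima}: No change of one coordinate decreases $F_\lambda$.
\item \textbf{PSI$(k)$ Minima}: The vector $\beta$ minimizes $f$ on $S$, and no
\emph{partial swap} decreases $F_\lambda$. A partial swap sets at most $k$
coordinates in $S$ to zero, gives arbitrary values to at most $k$ coordinates
outside $S$, and keeps the rest.
\item \textbf{FSI$(k)$ Minima}: No vector with at most $k$ nonzeros outside $S$
has a smaller objective. This is equivalent to \cite[Definition 4]{HM}, where a
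\emph{full swap} may set retained coordinates to zero.
\end{itemize}

\emph{Algorithm 1} of \cite{HM} minimizes $F_\lambda$ in one coordinate at a
time, in cyclic order. In the $(L_0)$ problem, it sets a coordinate to its score
if the score has magnitude at least $\tau$, and to zero otherwise. Each call
counts how often every support occurs after an update. When a count reaches
$Cp$, for a given integer $C\ge1$, it resets the count and takes a \emph{spacer
step}: a pass over the support with $\lambda$ replaced by zero. The order is
either \emph{natural}, or \emph{greedy}, meaning that all coordinates are sorted
by decreasing absolute correlation at the start of the call, with ties broken by
index. \emph{Algorithm 2} runs Algorithm 1, looks for an improving partial or
full swap, and repeats until there is none. If $\sigma>0$, both algorithms
return a CW minimum whose objective is at most that of the starting point
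\cite[Theorems 2 and 4, Section 3.2.2]{HM}. The output of Algorithm 1 always
means its limit.

For a vector $\beta$ let
\[
M(\beta)=\frac1{2\nu}\max_{j\notin\Supp(\beta)}
\big(|\langle r,X_j\rangle|-\lambda_1\big)_+^2 ,
\]
with $M(\beta)=0$ if the support is full. A CW minimum of $F_\lambda$ has
$M(\beta)\le\lambda$.

\begin{definition}[$\alpha$-Path]
Let $\beta^{(0)}=0$ and $\lambda^{(0)}=\infty$. An $\alpha$-path is a sequence
$(\lambda^{(i)},\beta^{(i)})_{i\ge1}$ in which $\lambda^{(i)}>0$, the vector
$\beta^{(i)}$ is a CW minimum of $F_{\lambda^{(i)}}$, and
\[
\alpha M(\beta^{(i-1)})\le\lambda^{(i)}\le\lambda^{(i-1)},\qquad
F_{\lambda^{(i)}}(\beta^{(i)})\le F_{\lambda^{(i)}}(\beta^{(i-1)}).
\]
\end{definition}
The \emph{adaptive grid} of \cite[Section 4]{HM} takes
$\lambda^{(i)}=\alpha M(\beta^{(i-1)})$, and we stop it when $M=0$. Either
algorithm, warm started on this grid, produces an $\alpha$-path. So does a
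geometric grid of ratio $\alpha$ that starts at $\alpha M(0)$.

\subsection{The Approximation Ratio}
The first lemma charges the excess loss of a solution to the individual
coefficients of a competitor. It is a coordinatewise form of a standard
inequality in the analysis of greedy selection \cite{SSZ}. The idea of treating
the coefficients according to their sizes appears in \cite{TZ}.

\begin{lemma}\label{lem:gap}
Let $\beta$ minimize $f$ on its support, and let $M(\beta)\le M$. For every
$\bar\beta\in\mathbb R^p$,
\[
f(\beta)-f(\bar\beta)\le\sum_{j\in\Supp(\bar\beta)}
\Big(\sqrt{2\nu M}\,|\bar\beta_j|-\frac\sigma2\bar\beta_j^2\Big)_+ .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\sigma>0$. On every $\alpha$-path, for all $i\ge1$ and all
$\bar\beta\in\mathbb R^p$,
\begin{equation}\label{eq:upper}
F_{\lambda^{(i)}}(\beta^{(i)})\le
f(\bar\beta)+c_\alpha\kappa\,\lambda^{(i)}\|\bar\beta\|_0 .
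\end{equation}
In particular,
$F_{\lambda^{(i)}}(\beta^{(i)})\le c_\alpha\kappa\min F_{\lambda^{(i)}}$.
\end{theorem}

For noiseless data a sparse eigenvalue is enough, so $p>n$ is allowed.

\begin{corollary}\label{cor:sparse}
In the $(L_0)$ problem let $y=X\beta^\dagger$ and $\|\beta^\dagger\|_0=s$.
Suppose that every set of at most $(1+c_\alpha/\sigma_0)s$ columns has Gram
matrix $\succeq\sigma_0I$, where $\sigma_0>0$. Then every solution on an
$\alpha$-path has at most $c_\alpha s/\sigma_0$ nonzeros. With the adaptive
grid, the path ends at $\beta^\dagger$.
\end{corollary}

\section{A Matching Lower Bound}
Theorem~\ref{thm:upper} uses only descent and coordinatewise optimality. Our
main result says that neither the actual dynamics of cyclic CD nor the swaps
give a better constant.

\begin{theorem}\label{thm:lower}
Fix $\alpha,\epsilon\in(0,1)$. For every $\kappa\ge\kappa_0(\alpha,\epsilon)$
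and every integer $k\ge1$, there are an $(L_0)$ instance with
$y=X\beta^\dagger\ne0$ and $\lambda_{\min}(X^TX)>1/\kappa$, a value $\lambda>0$,
and a vector $\hat\beta$ with the following properties.
\begin{enumerate}
\item The path with the adaptive grid contains $(\lambda,\hat\beta)$. This holds
for every $C\ge1$, for both the natural and the greedy order, and for
Algorithm 1, Algorithm 2 with partial swaps of any order, and Algorithm 2 with
full swaps of order at most $k$.
\item The vector $\hat\beta$ is both a PSI$(p)$ minimum and an FSI$(k)$ minimum
of $F_\lambda$.
\item We have
$\|\hat\beta\|_0\ge(1-\epsilon)c_\alpha\kappa\|\beta^\dagger\|_0$, and hence
$F_\lambda(\hat\beta)\ge(1-\epsilon)c_\alpha\kappa\min F_\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
It is stated in \cite[Section 2]{HM} that both swap hierarchies reach the global
minimizers for large $k$. This is true for full swaps. Theorem~\ref{thm:lower}
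shows that it fails for partial swaps, by an unbounded factor. The reason is
that a partial swap cannot adjust a coefficient that it retains.
\end{remark}

\pparagraph{Outline of the Construction:}
The true coefficients decay geometrically, and one group of them is fitted at
each grid point. As that group grows, it brings in false features at almost
exactly the threshold, so nearly all of the loss that it removes is paid back as
penalty. The difficulty is that the \emph{later} true features also exceed the
threshold when the step begins. We must stop CD from fitting them, although they
do enter the model. We arrange that each true feature can grow only if a set of
auxiliary features cancels most of its column. These sets respond slowly to
cyclic updates, each far more slowly than the previous one. The later features
then leave the model again before they have had time to grow.

\subsection{Rings}
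A pass of unthresholded CD over unit columns $A_1,\dots,A_N$ multiplies the
residual by $P=(I-A_NA_N^T)\cdots(I-A_1A_1^T)$.

\begin{lemma}\label{lem:ring}
For every $\eta>0$ there are unit vectors $A_1,\dots,A_N$ with Gram matrix
$\succeq I/2$, and a unit vector $v=\sum_i\chi_iA_i$, such that
$\|\chi\|\le\eta$ and $\|Pv-v\|\le\eta$.
\end{lemma}

We call such a family an \emph{$\eta$-ring}. It represents $v$ with small
coefficients, yet one pass leaves $v$ almost unchanged. The proof adapts a known
slow example for cyclic projections, namely equally spaced directions in a plane
(see \cite{OZ}). Other slow instances for cyclic CD are given in \cite{SY}.

\subsection{A Weighted Problem}
We first allow each coordinate its own penalty weight, and we give the rings
weight zero. Section~\ref{sec:unweight} removes the weights.

\pparagraph{Parameters:}
Choose rational numbers $\rho\in(0,a)$ and $B\in(1+\rho,(1+\rho)/a)$, and an
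integer $L\ge1$. Put
\[
q=\frac{\rho}{1-\rho},\quad \varphi=\frac\rho{1+\rho},\quad
Q=\lceil q/\varphi\rceil,\quad D=L+Q,\quad \tau_l=\rho^l .
\]
Let $b_l=B\tau_l$ for $0\le l\le L$, and $b_m=qb_L/Q$ for $L<m\le D$. Then
\begin{equation}\label{eq:tail}
\sum_{m>l}b_m=qb_l\qquad(0\le l\le L).
\end{equation}
Choose an integer $J\ge\max\{L,4\}$ so large that $\zeta=\varphi/J^4$ and
$\delta=\sqrt{8/((1-\rho^2)J)}$ satisfy
\begin{equation}\label{eq:J}
(1+\zeta)B\le(1+\rho)/a,\qquad (1+q+L/q)\,\delta\le1/2 .
\end{equation}
Finally, let $\gamma>0$ be rational and sufficiently small. The symbols
$O(\cdot)$ and $o(1)$ refer to $\gamma\to0$ with $\alpha,\rho,B,L,J$ fixed. They
are uniform in all later choices, including the rings.

\pparagraph{Decoys:}
For $\theta\in\mathbb R^D$ and $1\le l\le L$, let
\[
u_l(\theta)=\frac{b_l}{b_D}\theta_D-\theta_l,\qquad
z_l(\theta)=\frac{1+\zeta}{q}\sum_{m>l}\theta_m-\theta_l .
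\]
The false features are called \emph{decoys}. A decoy $d$ is specified by a
linear form $g_d(\theta)=\sum_mg_{dm}\theta_m$ and a constant $c_d$. Level $l$
has the following decoys:
\[
\begin{array}{lll}
\text{one \emph{filler} for each }J\le j<J^2:&
g_d=(J/j)\,u_l,& c_d=(1-2/J)B/J,\\[2pt]
\text{one \emph{brake}:}& g_d=J^2z_l,& c_d=\rho/J^2 .
\end{array}
\]
The fillers make up most of the selected model. The brakes even out the
correlations of the true features that have not been fitted.

\pparagraph{Columns:}
For each $1\le m\le D$ take an $\eta_m$-ring, where $\eta_m\le\sqrt\gamma$, with
span $V_m$ and distinguished vector $v_m$. Take unit vectors $e_d$ and $w_m$.
All these vectors $e_d,w_m$ and spaces $V_m$ are mutually orthogonal. The matrix
$Z$ has three kinds of columns:
\begin{itemize}[leftmargin=*]
\item the ring vectors, with weight $\omega=0$;
\item the decoys $e_d$, with weight $\omega_d=c_d^2/\gamma$;
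\item the $D$ \emph{signals}
$Z_m=\sqrt\gamma\,w_m+\sqrt\gamma\sum_dg_{dm}e_d+s_mv_m$, with weight $1$.
\end{itemize}
Here $s_m>0$ makes $Z_m$ a unit vector, so $s_m^2=1-O(\gamma)$. Let $x^\dagger$
equal $b_m/\gamma$ on signal $m$ and zero elsewhere. The weighted objective is
\[
\cF_\tau(x)=\tfrac12\|Z(x^\dagger-x)\|^2
+\tfrac12\tau^2\sum_j\omega_j\one[x_j\ne0].
\]
The \emph{normalized score} of a signal or decoy is the magnitude of its score
divided by $\sqrt{\omega_j}$. We say that the coordinate \emph{passes} if this
is greater than $\tau$, and \emph{fails} if it is less than $\tau$. An exact
update sets a passing coordinate, or a ring coordinate, to its score, and sets a
failing one to zero.

Put $\theta_m=b_m-\gamma x_m$ and $h_d=g_d(\theta)-\sqrt\gamma\,x_d$, and let
$r_m$ be the component of the residual in $V_m$. Direct expansion gives
\begin{align}
2\gamma\cF_\tau(x)&=\|\theta\|^2
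+\sum_d\big(h_d^2+c_d^2\tau^2\one[x_d\ne0]\big)
+\gamma\sum_m\big(\|r_m\|^2+\tau^2\one[x_m\ne0]\big),\label{eq:energy}\\
\langle r,Z_m\rangle&=\theta_m+\sum_dg_{dm}h_d+s_m\langle v_m,r_m\rangle .
\label{eq:corr}
\end{align}
The normalized score of decoy $d$ is $|g_d(\theta)|/c_d$.

For $0\le l\le L$ let $\theta^l=(0,\dots,0,b_{l+1},\dots,b_D)$. Define $x^l$ by
the conditions $\theta=\theta^l$, $h_d=0$ at levels at most $l$, $x_d=0$ at
levels above $l$, and $r_m=0$ for all $m$. These are the intended solutions
along the path.

\begin{lemma}\label{lem:static}
The following hold for small $\gamma$.
\begin{enumerate}
\item We have $\lambda_{\min}(Z^TZ)\ge\gamma/(1+O(\gamma))$. The Gram matrix of
the signals and decoys alone is $I+O(\sqrt\gamma)$.
\item At $x^l$, the nonzero coordinates and the ring coordinates have zero
correlation. The normalized score of a signal or decoy is at most
$\tau_{l+1}/a<\tau_l$ if the coordinate is zero, and at least
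$\tau_l/(1-2/J)$ if it is not.
\end{enumerate}
\end{lemma}

By \eqref{eq:energy}, $2\gamma\cF_{\tau_l}(x)$ is at least
\[
\Phi_l(\theta)=\|\theta\|^2+\sum_d\min\{g_d(\theta)^2,\ c_d^2\tau_l^2\}.
\]
Lemma~\ref{lem:static} gives
$2\gamma\cF_{\tau_l}(x^l)=\Phi_l(\theta^l)+O(\gamma)$. The next lemma shows that
a descent method cannot remove old decoys while the later signals are unfitted.

\begin{lemma}\label{lem:barrier}
Let $1\le l\le L$ and $\tau=\tau_l$. Suppose that $\theta_m=b_m+o(1)$ for all
$m>l$. Then all decoys of level above $l$ fail. Moreover:
\begin{enumerate}
\item If $\Phi_l(\theta)\le2\gamma\cF_{\tau_l}(x^{l-1})$, then
$|\theta_m|\le\delta b_l$ for $m<l$, and all decoys of level below $l$ pass.
\item If $\Phi_l(\theta)\le\Phi_l(\theta^l)+o(1)$, then $|\theta_m|\le b_l/J$
for $m\le l$, and all decoys of level at most $l$ pass.
\end{enumerate}
\end{lemma}

\subsection{One Continuation Step}
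Call a cyclic order \emph{admissible} if each ring is traversed consecutively,
in the order of Lemma~\ref{lem:ring}. Let $\cN_l(\varepsilon)$ be the set of
vectors $x$ that have the same nonzero signals and decoys as $x^l$ and satisfy
$\|Z(x-x^l)\|<\varepsilon$. By Lemma~\ref{lem:static} there is an
$\varepsilon_0>0$, depending on $\gamma$ but not on the rings, such that
\begin{equation}\label{eq:margin}
\|Z(x-x^l)\|<2\varepsilon_0\ \Longrightarrow\
\text{at threshold $\tau_l$, the same coordinates pass and fail at $x$ as at $x^l$.}
\end{equation}
On $\cN_l(2\varepsilon_0)$ the objective is
$\cF_{\tau_l}(x^l)+\frac12\|Z(x-x^l)\|^2$. Hence coordinate updates never leave
$\cN_l(\varepsilon)$ when $\varepsilon\le2\varepsilon_0$.

A \emph{frozen run at level $l$} is a run of cyclic CD on $\cF_{\tau_l}$ from
$x^{l-1}$ in which the rings $m>l$ are never updated. It uses an admissible
order, takes no spacer steps, and may break ties arbitrarily. In such a run
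$r_m=-s_mx_mv_m$ for $m>l$, so the run does not depend on the choice of these
rings.

\begin{lemma}\label{lem:frozen}
Given rings $1,\dots,l$, there is an integer $T_l$ such that every frozen run at
level $l$ lies in $\cN_l(\varepsilon_0)$ after $T_l$ cycles.
\end{lemma}

\begin{lemma}\label{lem:true}
The rings can be chosen so that the following holds for every $1\le l\le L$ and
every admissible order. Cyclic CD on $\cF_{\tau_l}$, started at $x^{l-1}$,
updating all coordinates and taking no spacer steps, lies in
$\cN_l(2\varepsilon_0)$ after $T_l$ cycles.
\end{lemma}

\subsection{Removing the Weights}\label{sec:unweight}
Fix the rings of Lemma~\ref{lem:true}, and let $\cR$ be the set of all ring
coordinates. The final instance is the orthogonal direct sum of a \emph{core}
and $L$ \emph{clocks}.

\pparagraph{The Core:}
Choose a large integer $t$ such that every $t\omega_j$ is an integer, and then a
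large number $H$. Keep the ring columns. Replace each signal or decoy $Z_j$ by a
\emph{block} of $t\omega_j$ consecutive columns
\[
X_{j,i}=Z_j/\sqrt{t\omega_j}+(e'_{j,i}-\bar e'_j).
\]
Here the $e'_{j,i}$ are new orthonormal vectors, and $\bar e'_j$ is their mean
over the block. Each block is orthonormal. The response is
$\sqrt t\,Zx^\dagger+H\sum_{j\in\cR}Z_j$. To a core vector $\beta$ we associate
the weighted vector $x$ with $x_j=\sqrt{\omega_j}\,\bar\beta_j$ on blocks, where
$\bar\beta_j$ is the block mean, and $x_j=(\beta_j-H)/\sqrt t$ on $\cR$. Then
\begin{equation}\label{eq:lift}
\|y-X\beta\|^2=t\|Z(x^\dagger-x)\|^2+\sum_{j,i}(\beta_{j,i}-\bar\beta_j)^2 .
\end{equation}
Every coordinate of block $j$ has the same score, equal to the score of $x_j$
divided by $\sqrt{\omega_j}$. Thus a pass over a block performs one weighted
update.

\pparagraph{The Clocks:}
Clock $l$ fixes the grid point $\tau_l$ and postpones the spacer steps. Let
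$\mu=\min\{1/8,(1-\rho^2/\alpha)/2\}$. The clock has unit columns
$K_1,\dots,K_{T_l+2}$, listed consecutively in reverse order. Their inner
products are $\langle K_i,K_{i+1}\rangle=-\mu$, and zero for other distinct
pairs, so their Gram matrix is $\succeq\frac34I$. The response lies in their
span. Its inner product is $\tau_l/a$ with $K_1$ and $(1-\mu/4)\tau_l$ with each
other column. We call the clock \emph{full} if its coefficients fit the response
exactly, and \emph{empty} if they are zero.

\begin{lemma}\label{lem:clock}
Suppose that Algorithm 1 is called on the whole instance with threshold $\tau_l$
and clock $l$ empty, in the natural or greedy order. Then it takes no spacer
step in its first $T_l$ cycles, and clock $l$ is full in its output. Within its
own summand, the empty clock is a global minimizer for $\tau\ge\tau_{l-1}$, and
the full clock is one for $\tau\le\tau_l$. In these two cases coordinate updates
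do not change the clock.
\end{lemma}

Let $\hat\beta^l$ be constant on blocks, correspond to $x^l$ on the core, and
have clocks $1,\dots,l$ full and the others empty. The last two lemmas hold when
$t$, and then $H$, are large enough.

\begin{lemma}\label{lem:start}
Every $\alpha$-path with the adaptive grid reaches $\hat\beta^0$.
\end{lemma}

\begin{lemma}\label{lem:swap}
For $1\le l\le L$, the vector $\hat\beta^l$ is a PSI$(p)$ minimum and an
FSI$(k)$ minimum at threshold $\tau_l$.
\end{lemma}

The appendix combines these lemmas to show that the path visits
$\hat\beta^0,\hat\beta^1,\dots,\hat\beta^L$ in turn. We take
$\hat\beta=\hat\beta^L$.

\section{A Convex Warm Start}
The factor $c_\alpha$ can be avoided at the cost of one convex program per value
of $\lambda$. For $0<\varsigma\le\nu$ let
\[
\psi_\varsigma(u)=\int_0^{|u|}\big(\sqrt{2\nu\lambda}-\varsigma w\big)_+\,dw .
\]
This is the MCP penalty \cite{CHZ}. The function
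$f(\beta)+\sum_j\psi_\sigma(\beta_j)$ is convex. It is a perspective relaxation
\cite{DCL} of Problem~\eqref{eq:main}, taken at the larger penalty
$\kappa\lambda$.

\begin{theorem}\label{thm:convex}
Let $\sigma>0$. Start Algorithm 1 at a minimizer of
$f(\beta)+\sum_j\psi_\sigma(\beta_j)$. From the end of the first cycle onward,
its iterates satisfy
$F_\lambda(\beta)\le f(\bar\beta)+\kappa\lambda\|\bar\beta\|_0$ for all
$\bar\beta$.
\end{theorem}

The proof is a short application of the exact continuous penalty $\psi_\nu$ of
\cite{SBA}. We include it to identify continuation as the source of the loss in
Theorem~\ref{thm:lower}.

\section{Conclusion}
For fixed $\alpha$ and $\kappa\to\infty$, the continuation method of \cite{HM}
has worst-case ratio $(1-o(1))(1+\alpha^{-1/2})^2\kappa$ on the $(L_0)$ problem.
The ratio is the same with no swaps, with full swaps of fixed order, and with
unrestricted partial swaps. A finer grid lowers the constant toward $4$, and a
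convex start lowers it to at most $1$.

The example concerns the worst case only. Its dimension is very large and is
obtained by compactness, and we do not bound the largest eigenvalue of its Gram
matrix. It also uses the cyclic order and exact convergence.
Theorem~\ref{thm:upper} still applies to randomized or screened descent methods
that return CW minima, but we have not determined their sharp constants.

\begin{thebibliography}{99}\small
\bibitem{AS} K. Axiotis and M. Sviridenko. Sparse convex optimization via
adaptively regularized hard thresholding. \emph{JMLR}, 22, 2021.
\bibitem{DHM} A. Dedieu, H. Hazimeh, and R. Mazumder. Learning sparse
classifiers: Continuous and mixed integer optimization perspectives.
\emph{JMLR}, 22, 2021.
\bibitem{DCL} H. Dong, K. Chen, and J. Linderoth. Regularization vs.\
relaxation: A conic optimization perspective of statistical variable selection.
arXiv:1510.06083, 2015.
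\bibitem{ECS} M. Essafri, L. Calatroni, and E. Soubies. Relax and follow:
L0-path computation with L0-Bregman relaxations. arXiv:2606.02176, 2026.
\bibitem{FKT} D. Foster, H. Karloff, and J. Thaler. Variable selection is hard.
\emph{COLT}, 2015.
\bibitem{HM} H. Hazimeh and R. Mazumder. Fast best subset selection: Coordinate
descent and local combinatorial optimization algorithms. \emph{Operations
Research}, 68, 2020. arXiv:1803.01454.
\bibitem{HMN} H. Hazimeh, R. Mazumder, and T. Nonet. L0Learn: A scalable package
for sparse learning using $\ell_0$ regularization. \emph{JMLR}, 24, 2023.
\bibitem{LMW} H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number
barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{Nat} B. K. Natarajan. Sparse approximate solutions to linear systems.
\emph{SIAM J. Comput.}, 24, 1995.
\bibitem{OZ} P. Oswald and W. Zhou. Random reordering in SOR-type methods.
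\emph{Numer. Math.}, 135, 2017.
\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for
sparsity in optimization problems with sparsity constraints. \emph{SIAM J.
Optim.}, 20, 2010.
\bibitem{SBA} E. Soubies, L. Blanc-F\'eraud, and G. Aubert. A continuous exact
$\ell_0$ penalty (CEL0) for least squares regularized problem. \emph{SIAM J.
Imaging Sci.}, 8, 2015.
\bibitem{SIDB} C. Soussen, J. Idier, J. Duan, and D. Brie. Homotopy based
algorithms for $\ell_0$-regularized least-squares. \emph{IEEE Trans. Signal
Process.}, 63, 2015.
\bibitem{SY} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate
descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.}, 185, 2021.
\bibitem{CHZ} C.-H. Zhang. Nearly unbiased variable selection under minimax
concave penalty. \emph{Ann. Statist.}, 38, 2010.
\bibitem{TZ} T. Zhang. Sparse recovery with orthogonal matching pursuit under
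RIP. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{ZLZ} T. Zhao, H. Liu, and T. Zhang. Pathwise coordinate optimization
for sparse learning: Algorithm and theory. \emph{Ann. Statist.}, 46, 2018.
\end{thebibliography}

\appendix
\section{Appendix: Proofs and Technical Details}

\subsection{Proof of Lemma \ref{lem:gap}}
\begin{proof}
Let $S=\Supp(\beta)$. There is a subgradient $\xi$ of $f$ at $\beta$ with
$\xi_S=0$ and $|\xi_j|\le\sqrt{2\nu M}$ for $j\notin S$. By strong convexity,
\[
f(\bar\beta)-f(\beta)\ge\langle\xi,\bar\beta-\beta\rangle
+\frac\sigma2\|\bar\beta-\beta\|^2
\ge\sum_{j\notin S}\Big(\frac\sigma2\bar\beta_j^2
-\sqrt{2\nu M}\,|\bar\beta_j|\Big).
\]
Change signs and take the positive part of each term.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:sparse}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $E_i=f(\beta^{(i)})-f(\bar\beta)$ and
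$U_i=\|\beta^{(i)}\|_0+E_i/\lambda^{(i)}$, so $U_0=0$. We must show that
$U_i\le c_\alpha\kappa\|\bar\beta\|_0$. Descent at step $i$ gives
\[
U_i-U_{i-1}\le E_{i-1}\big(1/\lambda^{(i)}-1/\lambda^{(i-1)}\big).
\]
Bound $E_{i-1}$ by Lemma~\ref{lem:gap} with
$M=\min\{\lambda^{(i-1)},\lambda^{(i)}/\alpha\}$. Fix $j\in\Supp(\bar\beta)$,
and put
\[
\xi_i=\frac{\sigma|\bar\beta_j|}{\sqrt{2\nu\lambda^{(i)}}},\qquad
\pi_i=\max\{\xi_{i-1},a\xi_i\}.
\]
The contribution of $j$ to the bound on $U_i-U_{i-1}$ is
$\kappa\,(2/\pi_i-1)_+(\xi_i^2-\xi_{i-1}^2)$. Since
$\xi_i+\xi_{i-1}\le(1+1/a)\pi_i$, we have
\[
(2/\pi_i-1)(\xi_i^2-\xi_{i-1}^2)\le\Psi(\xi_i)-\Psi(\xi_{i-1}),\qquad
\Psi(\xi)=2(1+1/a)\xi-\xi^2 .
\]
The sequence $\pi_i$ is nondecreasing, so the indices with $\pi_i<2$ form an
initial segment. The sum over any initial part of this segment telescopes from
$\xi_0=0$. The total contribution of $j$ is therefore at most
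$\kappa\max\Psi=c_\alpha\kappa$. The last claim follows from
$c_\alpha\kappa\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Take $\bar\beta=\beta^\dagger$. The bound on $U_i$ uses strong convexity only on
the sets $\Supp(\beta^\dagger)\cup\Supp(\beta^{(i')})$ with $i'<i$. By induction
they have size at most $(1+c_\alpha/\sigma_0)s$, so
$\|\beta^{(i)}\|_0\le U_i\le c_\alpha s/\sigma_0$. With the adaptive grid,
$M(\beta^{(i)})\le\alpha M(\beta^{(i-1)})$. There are finitely many least
squares residuals, so $M$ reaches zero. Then $X^Tr=0$, which gives $r=0$. The
eigenvalue assumption now forces $\beta^{(i)}=\beta^\dagger$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ring}}
\begin{proof}
Work in $\mathbb R^2\oplus\mathbb R^N$, with $N\ge3$ and $\vartheta=2\pi/N$. Let
\[
n_i=(\cos i\vartheta,\sin i\vartheta),\quad
n_i^\perp=(-\sin i\vartheta,\cos i\vartheta),\quad
A_i=(n_i^\perp,e_i)/\sqrt2,\quad v_0=(n_0,0).
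\]
The Gram matrix is $\succeq I/2$. Apply the projections to $v_0$ in order. After
$i$ of them, write the planar part as $\xi_in_i+\pi_in_i^\perp$. Then
$\xi_0=1$, $\pi_0=0$, and
\[
\xi_i=\xi_{i-1}\cos\vartheta+\pi_{i-1}\sin\vartheta,\qquad
\pi_i=\tfrac12(\pi_{i-1}\cos\vartheta-\xi_{i-1}\sin\vartheta).
\]
The $i$th projection changes the coordinate along $e_i$ from $0$ to $-\pi_i$,
and no other projection changes it. Since $|\xi_i|\le1$, induction gives
$|\pi_i|\le\vartheta$ and $|\xi_i-\xi_{i-1}|\le\frac32\vartheta^2$. As
$n_N=n_0$,
\[
\|Pv_0-v_0\|\le\tfrac32N\vartheta^2+\vartheta+\sqrt N\,\vartheta
\longrightarrow0\qquad(N\to\infty).
\]
Let $\chi_i'=(2\sqrt2/N)\langle n_i^\perp,n_0\rangle$. The identity
$\sum_in_i^\perp(n_i^\perp)^T=(N/2)I$ gives $\|\chi'\|=2/\sqrt N$ and
$v':=\sum_i\chi_i'A_i=(n_0,\chi'/\sqrt2)$. Thus $\|v'\|\ge1$ and
$\|v'-v_0\|\to0$. Since $\|P\|\le1$, the vector $v=v'/\|v'\|$ works for large
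$N$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:static}}
\begin{proof}
\textbf{Part 1.)} Split a vector $\Delta$ into its signal part $\Delta_1$ and
the rest $\Delta_2$. Let $G$ be the matrix whose column $m$ has entries
$\sqrt\gamma\,g_{dm}$ in the decoy rows, and the coefficients of $s_mv_m$ in the
rows of ring $m$. Then $\|G\|^2=O(\gamma)$, and
\begin{align*}
\|Z\Delta\|^2&\ge\gamma\|\Delta_1\|^2+\tfrac12\|\Delta_2+G\Delta_1\|^2,\\
\|\Delta\|^2&\le(1+2\|G\|^2)\|\Delta_1\|^2+2\|\Delta_2+G\Delta_1\|^2 .
\end{align*}
For $\gamma\le1/4$ this proves the eigenvalue bound. Distinct signals and decoys
have inner products $O(\sqrt\gamma)$, and their number does not depend on
$\gamma$.

\textbf{Part 2.)} A signal $m\le l$ appears only in decoys of level at most $m$,
so \eqref{eq:corr} shows that its correlation is zero. The same holds for the
nonzero decoys and the rings by definition.

At a level $m\le l$, \eqref{eq:tail} gives $u_m(\theta^l)=b_m$ and
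$z_m(\theta^l)=(1+\zeta)b_l$. The fillers have normalized scores at least
$\tau_m/(1-2/J)$. The brake has normalized score at least $J^4b_l/\rho$, and
signal $m$ has score $b_m/\gamma$. All are at least $\tau_l/(1-2/J)$.

At a level $m>l$ we have $u_m(\theta^l)=0$ and $z_m(\theta^l)=\zeta b_m$. The
fillers have score zero, and the brake has normalized score
\begin{equation}\label{eq:brake}
\frac{\varphi b_m}{\rho}=\frac{B\tau_m}{1+\rho}\in(\tau_m,\tau_m/a).
\end{equation}
In \eqref{eq:corr}, this brake contributes $-\varphi b_m$ to signal $m$, and
$(1+\zeta)\varphi b_m/q$ to every later signal.

Now take a signal $m>l$, and let $m'=\min\{m-1,L\}$. If $m\le L$, then
$\theta_m$ and its own brake contribute $(1-\varphi)b_m=\varphi b_{m'}$. If
$m>L$, then $\theta_m=b_m\le\varphi b_{m'}$. By \eqref{eq:tail}, the brakes
$l+1,\dots,m'$ contribute $(1+\zeta)\varphi(b_l-b_{m'})$. The score therefore
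lies in $[0,(1+\zeta)\varphi b_l]$, and \eqref{eq:J} bounds it by
$\tau_{l+1}/a$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:barrier}}
\begin{proof}
Decoys of level above $l$ depend only on $\theta_{l+1},\dots,\theta_D$, so they
fail by Lemma~\ref{lem:static}. Put $b'=(1-2/J)b_l$. Filler $j$ of level $m$
passes exactly when $|u_m|>jb'/J^2$. With $\xi=J^2|u_m|/b'$, the fillers of
level $m$ satisfy
\[
\sum_d\big(c_d^2\tau_l^2-g_d^2\big)_+
=\frac{b'^2}{J^2}\sum_{j=J}^{J^2-1}\Big(1-\frac{\xi^2}{j^2}\Big)_+
\le\frac{b'^2}{J^2}\int_0^{J^2}\Big(1-\frac{\xi^2}{w^2}\Big)_+dw
=(b'-|u_m|)_+^2 .
\]
At $\theta^l$ all decoys of level at most $l$ pass, and the brakes among them
contribute at most $L\tau_l^2/J^4\le b_l^2/J^3$ to $\Phi_l$. The function
$\Phi_l$ does not depend on $\gamma$, so replacing $\theta_m$ by $b_m$ for $m>l$
changes it by $o(1)$. Hence
\begin{equation}\label{eq:barrier}
\Phi_l(\theta)-\Phi_l(\theta^l)\ge
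\sum_{m\le l}\Big(\theta_m^2-\frac{b'^2}{b_m^2}(\theta_m)_+^2\Big)
-\frac{b_l^2}{J^3}-o(1).
\end{equation}
Here we used $(b'-|b_m-\theta_m|)_+\le(b'/b_m)(\theta_m)_+$, which holds because
$b'\le b_m$.

\textbf{Part 1.)} By \eqref{eq:energy},
\[
2\gamma\cF_{\tau_l}(x^{l-1})-2\gamma\cF_{\tau_l}(x^l)
\le b_l^2+\frac{\varphi^2b_l^2}{J^4}-\Big(1-\frac1J\Big)b'^2
\le\frac{6b_l^2}J .
\]
Since $b'/b_m\le\rho$ for $m<l$, inequality \eqref{eq:barrier} gives
\[
(1-\rho^2)\sum_{m<l}\theta_m^2+(-\theta_l)_+^2\le8b_l^2/J .
\]
Thus $|\theta_m|\le\delta b_l$ for $m<l$, and $\theta_l\ge-\delta b_l$. For
$m<l$ we have $b_m\ge(1+1/q)b_l$. Using \eqref{eq:tail} and \eqref{eq:J}, we get
\[
u_m\ge b_l-o(1),\qquad
z_m\ge\big(1-(1+L/q)\delta\big)b_l-o(1)\ge b_l/2-o(1).
\]
So all decoys of level $m$ pass.

\textbf{Part 2.)} Each summand in \eqref{eq:barrier} is at least
$(2/J)\theta_m^2$. Hence $|\theta_m|\le b_l/J\le\delta b_l$ for $m\le l$. The
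preceding estimates then apply to the levels below $l$ and to the brake of level
$l$. Finally, $u_l\ge(1-1/J)b_l-o(1)>b'$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:frozen}}
\begin{proof}
Write $\tau=\tau_l$. Along a frozen run $2\gamma\cF_\tau=O(1)$. For $m>l$ we
have $\|r_m\|=s_m|x_m|$, so \eqref{eq:energy} gives
\begin{equation}\label{eq:pinned}
x_m=O(\gamma^{-1/2}),\qquad \theta_m=b_m+O(\sqrt\gamma)\qquad(m>l).
\end{equation}
By Lemma~\ref{lem:barrier}, decoys of level below $l$ always pass, those of
level above $l$ always fail, and the signals $m<l$ stay nonzero.

\textbf{Step 1: A limiting run.}
Let $\mathcal C$ be the closed set of vectors in which each signal or decoy is
zero or has magnitude at least $\tau\sqrt{\omega_j}$. The run is bounded and
stays in $\mathcal C$, and $\cF_\tau$ is continuous on $\mathcal C$. The update
rule with arbitrary ties has a closed graph. By a diagonal argument, some
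sequence of shifts of the run, by numbers of cycles tending to infinity,
converges to a sequence of exact updates on which $\cF_\tau$ is constant. The
conclusions above hold for this limiting run too. We examine it after its first
two cycles.

Since the objective is constant, an update can only exchange two tied
minimizers. Ring coordinates therefore do not move, and a signal moves by at
most $\tau$. For $m\le l$, it follows that $r_m=0$ whenever ring $m$ is
traversed. Between two traversals, only the single update of signal $m$ can
change $r_m$. So this signal does not move, and $r_m=0$ throughout. Also,
$\theta$ changes by $O(\gamma)$ during a cycle. Looking back to the last update
of a decoy, we obtain at all times
\begin{equation}\label{eq:near}
x_d\ne0\ \Rightarrow\ h_d=O(\gamma),\qquad
x_d=0\ \Rightarrow\ |h_d|=|g_d(\theta)|\le c_d\tau+O(\gamma).
\end{equation}

\textbf{Step 2: Signal $l$ is fitted.}
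Consider an update of signal $l$, and let $u=\gamma x_l=b_l-\theta_l$. By
\eqref{eq:pinned}, $u_l=u+o(1)$ and $z_l=\zeta b_l+u+o(1)$. Let $I$ be the set
of indices $j$ of the zero fillers of level $l$, and let $h$ be the value of
$h_d$ at the brake of level $l$. By \eqref{eq:corr} and \eqref{eq:near}, the
correlation of signal $l$ is
\[
\Gamma=b_l-u-u\sum_{j\in I}\frac{J^2}{j^2}-J^2h+o(1).
\]
The signal does not move, so $\Gamma=0$ if $u\ne0$, and $|\Gamma|\le\tau$ if
$u=0$.

If $u\le0$, then \eqref{eq:near} gives
$\Gamma\ge(B-\rho)\tau-o(1)>\tau$, a contradiction. Hence $u>0$. The brake then
passes by \eqref{eq:brake}, and so $h=O(\gamma)$.

Suppose that $I$ is nonempty, with least element $j_0\ge J$. Put
$b'=(1-2/J)b_l$. By \eqref{eq:near}, $u\le j_0b'/J^2+o(1)$. Moreover,
\[
\sum_{j=j_0}^{J^2-1}\frac1{j^2}\le\frac1{j_0^2}+\frac1{j_0}-\frac1{J^2}
\le\frac{1+1/J}{j_0}-\frac1{J^2}.
\]
It follows that $\Gamma\ge b_l-(1+1/J)b'-o(1)\ge b_l/J-o(1)>0$, again a
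contradiction. Thus $I$ is empty and $u=b_l+o(1)$. Since $u$ is constant, all
decoys of level $l$ pass throughout.

\textbf{Step 3: The later signals are zero.}
We now have $h_d=O(\gamma)$ at all levels up to $l$. For $m>l$, the score of
signal $m$ is
\[
\theta_m+\sum_dg_{dm}h_d+(1-s_m^2)x_m .
\]
By \eqref{eq:pinned}, this is within $o(1)$ of its score at $x^l$. So it fails,
by Lemma~\ref{lem:static}. The limiting run therefore becomes constant, with the
same nonzero signals and decoys as $x^l$. It then minimizes the loss over these
coordinates and the rings $m\le l$. The frozen rings have the same coefficients
in $x^{l-1}$ and $x^l$, so the constant value is $x^l$.

\textbf{Step 4: A uniform bound.}
We have shown that $x^l$ is a limit point of every frozen run. Points of
$\mathcal C$ near $x^l$ have the same nonzero signals and decoys. Hence every
frozen run enters $\cN_l(\varepsilon_0)$ and stays there. There are finitely
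many admissible orders, and each update has at most two outcomes. K\H{o}nig's
lemma gives a common bound $T_l$ on the entry time.
\end{proof}

\subsection{Proof of Lemma \ref{lem:true}}
\begin{proof}
Fix rings $1,\dots,l$, and hence $T_l$. We show that the conclusion holds at
level $l$ whenever $\eta=\max_{m>l}\eta_m$ is small enough. The rings can then
be chosen one after another.

By descent and Lemma~\ref{lem:static}, the iterates have norm at most a constant
$W$ that depends on $\gamma$ but not on the rings. For $m>l$ let
$\Delta_m=r_m+s_mx_mv_m$. This vector is initially zero, and it changes only
when ring $m$ is updated. A traversal of the ring, with projection product
$P_m$, replaces it by
\[
P_m\Delta_m-s_mx_m(P_mv_m-v_m).
\]
Thus $\|\Delta_m\|\le T_lW\eta$ between traversals during the first $T_l$
cycles.

Let $x'$ be the iterate $x$ with the rings $m>l$ reset to their initial
coefficients. It follows the rules of a frozen run, except that the score of each
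signal $m>l$ is perturbed by at most $T_lW\eta$. Along any sequence of choices
with $\eta\to0$, a subsequence of these finite trajectories converges, in the
unfrozen coordinates, to the first $T_l$ cycles of a frozen run. By
Lemma~\ref{lem:frozen}, that run ends in $\cN_l(\varepsilon_0)$, which is open
relative to $\mathcal C$. Hence $x'\in\cN_l(\varepsilon_0)$ after $T_l$ cycles,
for all small $\eta$. Finally,
$\|Z(x-x')\|\le DT_lW\eta<\varepsilon_0$ for small $\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:clock}}
\begin{proof}
The score of $K_i$ is its inner product with the response plus $\mu$ times the
sum of its neighbors' coefficients. By induction all coefficients are
nonnegative. The column $K_1$ enters at its first update. Each other $K_i$
enters at its first update after $K_{i-1}$ has entered, and no column leaves.
Because of the reverse listing, $K_i$ enters in cycle $i$ in the natural order.
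In the greedy order, $K_i$ enters in cycle $i-1$ for $i\ge2$.

In both cases fewer than $p$ updates precede the first entry, and consecutive
entries are fewer than $p$ updates apart. The clock part of the support only
grows. So no support is counted $p$ times before the last entry, which occurs
after cycle $T_l$. The limit has full support on the clock, and is therefore the
exact fit.

Let $n_i\in\{1,2\}$ be the number of neighbors of $K_i$. In the full clock all
coefficients are at least $\tau_l$, and hence
$\beta_i\ge(1+\frac34\mu n_i)\tau_l$. The Gram matrix is
$\mathrm{diag}(1-\mu n_i)$ plus $\mu$ times a graph Laplacian. Any vector that
vanishes on a set $I$ therefore has squared residual at least
\[
\sum_{i\in I}(1-\mu n_i)(1+\tfrac34\mu n_i)^2\tau_l^2\ge|I|\tau_l^2,
\]
where we used $\mu n_i\le1/4$. So the full clock is optimal for
$\tau\le\tau_l$.

For $\tau\ge\tau_{l-1}$, the empty clock has correlations at most
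$(\rho/a)\tau$, and the Gram matrix is $\succeq(\rho/a)^2I$. Moving from zero to
$\beta$ increases twice the objective by at least
$\sum_{\beta_i\ne0}((\rho/a)|\beta_i|-\tau)^2\ge0$. In both cases no score
equals the threshold in magnitude, so coordinate updates change nothing.
\end{proof}

\subsection{Proof of Lemma \ref{lem:start}}
\begin{proof}
By \eqref{eq:lift}, the eigenvalues of the core Gram matrix are those of $Z^TZ$
together with ones. So $\lambda_{\min}(X^TX)\ge\gamma/2$. Let $R=|\cR|$. The
vector $\hat\beta^0$ is the least squares fit on $\cR$. For large $H$, its
coefficients on $\cR$ are at least $H/2$, and $\|y\|\le2RH$.

Suppose that the current solution $\beta$ is supported on a proper subset of
$\cR$, as it is at the start. Then
\[
\|X_{\cR}^Tr\|=\|X_{\cR}^TX_{\cR}(\hat\beta^0-\beta)_{\cR}\|\ge H/4,
\]
so the next threshold satisfies $\tau\ge aH/(4\sqrt R)$. Let $\beta'$ be the
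next solution. Its objective is at most $\|y\|^2/2$, which gives
$\|\beta'\|_0\le64R^3/\alpha$. It is a least squares fit, so
$\|X\beta'\|\le\|y\|$. Hence $\|\beta'\|_1\le WH$, with $W$ independent of $t$
and $H$.

A column in block $j$ has inner product at most $(t\omega_j)^{-1/2}$ in
magnitude with every other column, and at most $(t\omega_j)^{-1/2}\|y\|$ with
$y$. Its score is therefore at most $(2R+W)H/\sqrt{t\omega_j}$ in magnitude,
which is less than $\tau$ for large $t$. The clock coefficients are bounded
independently of $H$, so they too are less than $\tau$ in magnitude for large
$H$. Since $\beta'$ is a CW minimum, it is supported in $\cR$.

The thresholds decrease by at least the factor $a$ at each step, and they are
bounded below while the support is a proper subset of $\cR$. So the support
becomes $\cR$ after finitely many steps.
\end{proof}

\subsection{Proof of Lemma \ref{lem:swap}}
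We first record a consequence of taking $H$ large. Let $\beta^\dagger$ equal
$b_m/\gamma$ on the block of signal $m$, $H$ on $\cR$, and zero on the decoy
blocks, and let all its clocks be full. Then $y=X\beta^\dagger$. The objective
values of $\hat\beta^0,\dots,\hat\beta^L$ at thresholds at most $\tau_1$ are
bounded independently of $H$. Any vector whose objective obeys this bound has a
bounded residual, and lies within a bounded distance of $\beta^\dagger$. For
large $H$,
\begin{equation}\label{eq:H}
\text{all ring coefficients and ring scores of such a vector exceed $\tau_1$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Write $\tau=\tau_l$. The objective is a sum over the core and the clocks, and
the clocks are globally optimal by Lemma~\ref{lem:clock}. So we consider only
the core. Let $S$ be the support of $\hat\beta^l$ there.

\textbf{Partial swaps.} By \eqref{eq:H}, an improving partial swap deletes no
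ring coordinate. Its displacement $\Delta$ is therefore supported on the blocks.
Let $I_+$ and $I_-$ be the added and deleted coordinates, and let
$\varrho=\max\{\rho/a,1-2/J\}<1$. By Lemma~\ref{lem:static} and
\eqref{eq:lift}, we have $\|X\Delta\|\ge\varrho\|\Delta\|$ for small $\gamma$.
The correlations are zero on $S$ and at most $\varrho\tau$ in magnitude outside
it. The block coefficients in $S$ are at least $\tau/\varrho$. Twice the change
of the objective is thus at least
\[
\sum_{j\in I_+}(\varrho|\Delta_j|-\tau)^2
+\sum_{j\in I_-}\big(\varrho^2(\hat\beta^l_j)^2-\tau^2\big)\ge0 .
\]

\textbf{Full swaps.} Take $t\ge\max\{k/\gamma^2,|\cR|\}$. Fix a set $I_+$ of at
most $k$ coordinates. Let $\beta$ minimize the core objective $F$ among vectors
supported in $S\cup I_+$, and let $x$ and $\theta$ be associated with it. We
show that $\beta=\hat\beta^l$.

For $m>l$, the block of signal $m$ has at most $k$ nonzeros. By Cauchy--Schwarz,
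its contribution to the last sum in \eqref{eq:lift} is at least
$(t^2/k-t)x_m^2$. Since $F(\beta)\le F(\hat\beta^l)=O(t/\gamma)$, we get
$x_m=O(\sqrt\gamma)$.

The terms of $2F(\beta)$ that belong to the block of decoy $d$ add up to
\[
\sum_i\Big(\big(g_d(\theta)/c_d-\beta_{d,i}\big)^2
+\tau^2\one[\beta_{d,i}\ne0]\Big)
\ge\frac t\gamma\min\{g_d(\theta)^2,c_d^2\tau^2\}.
\]
Hence
$\Phi_l(\theta)\le2\gamma F(\hat\beta^l)/t=\Phi_l(\theta^l)+O(\gamma)$, and
Part 2 of Lemma~\ref{lem:barrier} applies.

The vector $\beta$ is coordinatewise optimal on $S\cup I_+$. So every decoy
coordinate of level at most $l$ is nonzero and equals its score, which gives
$h_d=0$. All other decoy coordinates are zero. By \eqref{eq:H}, the ring
coordinates are nonzero and every $r_m$ is zero. Now \eqref{eq:corr} shows that
a signal $m>l$ has score within $o(1)$ of its score at $x^l$. Its block is
therefore zero.

In the block of a signal $m\le l$, each coefficient is zero or equals the common
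score. Their mean is $(b_m-\theta_m)/\gamma>\tau$, so the score exceeds $\tau$
and none is zero. Thus $\beta$ is the least squares fit on $S$, which is
$\hat\beta^l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\textbf{Parts 1 and 2.)} By Lemma~\ref{lem:start}, the path reaches
$\hat\beta^0$. Suppose that it has reached $\hat\beta^{l-1}$, where
$1\le l\le L$. By Lemma~\ref{lem:static} and the definition of the clocks, the
largest absolute correlation is $\tau_l/a$, attained by $K_1$ in clock $l$. The
next threshold is therefore $\tau_l$.

List each block and each ring consecutively. At $\hat\beta^{l-1}$ the
correlations are constant on each block and zero on each ring. So the greedy
order also keeps them consecutive, with their internal orders unchanged.

By Lemma~\ref{lem:clock}, there is no spacer step in the first $T_l$ cycles. By
\eqref{eq:H}, ring coordinates are always set to their scores. During these
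cycles the core therefore performs weighted CD in an admissible order. By
Lemma~\ref{lem:true} and \eqref{eq:lift}, it then has the support of
$\hat\beta^l$ and satisfies
\[
\|X(\beta-\hat\beta^l)\|<2\varepsilon_0\sqrt t ,
\]
where the norm is taken on the core.

These two properties persist. Indeed, they imply
$\|Z(x-x^l)\|<2\varepsilon_0$, even if $\beta$ is not constant on blocks. By
\eqref{eq:margin} and \eqref{eq:H}, the next ordinary or spacer update preserves
the support. It does not increase the loss, and so it does not increase the
distance to the least squares fit. Together with Lemma~\ref{lem:clock}, this
shows that Algorithm 1 returns $\hat\beta^l$. By Lemma~\ref{lem:swap},
Algorithm 2 finds no improving swap. Induction proves Parts 1 and 2 with
$\hat\beta=\hat\beta^L$ and $\lambda=\tau_L^2/2$.

\textbf{Part 3.)} Take $t$ at least as large as the total number of ring and
clock columns. Counting only the fillers in $\hat\beta$, we have
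\[
\|\hat\beta\|_0\ge tL(J^2-J)\frac{(1-2/J)^2B^2}{\gamma J^2}
\ge tL\Big(1-\frac5J\Big)\frac{B^2}{\gamma},\qquad
\|\beta^\dagger\|_0\le t(L+Q+1).
\]
As $\rho\uparrow a$, the upper limit $(1+\rho)/a$ for $B$ tends to
$\sqrt{c_\alpha}$. Choose $\rho$ and $B$, then $L$, then $J$, so that
\[
\frac{L}{L+Q+1}\Big(1-\frac5J\Big)B^2\ge(1-\epsilon/2)c_\alpha .
\]
Given a large $\kappa$, choose a rational $\gamma$ with
$1+\epsilon/4\le\gamma\kappa\le1+\epsilon/2$. Then choose the rings and clocks,
$t$, and $H$, in that order. Only the last two choices depend on $k$.
Lemma~\ref{lem:static} gives
$\lambda_{\min}(X^TX)\ge\gamma/(1+O(\gamma))>1/\kappa$, and
\[
\frac{\|\hat\beta\|_0}{\|\beta^\dagger\|_0}
\ge\frac{1-\epsilon/2}{1+\epsilon/2}\,c_\alpha\kappa
\ge(1-\epsilon)c_\alpha\kappa .
\]
Finally, $F_\lambda(\hat\beta)\ge\lambda\|\hat\beta\|_0$ and
$\min F_\lambda\le F_\lambda(\beta^\dagger)=\lambda\|\beta^\dagger\|_0$.
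\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}
\begin{proof}
Let $G(\beta)=f(\beta)+\sum_j\psi_\nu(\beta_j)$ and
$u_0=\sqrt{2\lambda/\nu}$. We have $\psi_\nu(u)\le\lambda\one[u\ne0]$, with
equality if $u=0$ or $|u|\ge u_0$. As a function of one coordinate, $G$ is
affine on $[-u_0,0]$ and on $[0,u_0]$. It therefore attains its minimum at a
point of equality. Consequently, an exact coordinate update for $F_\lambda$ also
minimizes $G$ in that coordinate.

No spacer step precedes the end of the first cycle. After that cycle, each
coordinate is zero or has magnitude at least $u_0$, so $G=F_\lambda$. Let
$\beta^0$ be the starting point. Since
$\psi_\nu(u)\le\psi_\sigma(u)\le\kappa\lambda\one[u\ne0]$,
\[
F_\lambda(\beta)=G(\beta)\le G(\beta^0)
\le f(\beta^0)+\sum_j\psi_\sigma(\beta^0_j)
\le f(\bar\beta)+\kappa\lambda\|\bar\beta\|_0 .
\]
Later steps do not increase $F_\lambda$.
\end{proof}

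\end{document}
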